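# WEAKLY CONVEX OPTIMIZATION ON COMPACT MANIFOLDS BEYOND THE DIMENSION-FREE HEAVY-TAILED RATE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study weakly convex minimization on a compact $m$-dimensional manifold from unbiased subgradients with a finite $p$-th moment, $1<p\le2$. Write $q=p/(p-1)$. Riemannian stochastic subgradient descent (RSSG) is known to reach proximal residual $\varepsilon$ with $\widetilde O(\varepsilon^{-2q})$ oracle calls, and the Euclidean lower bound in unrestricted dimension is $\varepsilon^{-(q+2)}$. Under the same assumptions, we obtain an exponent strictly below $q+2$ on every compact manifold and for every $p$. We then show that the optimal exponent $q$, half that of RSSG, is attainable in two settings. In every dimension, one single-sample method needs only $\varepsilon^{-q-o(1)}$ calls on each semialgebraic or definable objective, without being told its structure. For arbitrary weakly convex objectives, $\widetilde O(\varepsilon^{-q})$ calls suffice when $m\le q+1$, and this condition is necessary on spheres. Our bounds count oracle calls, and their constants depend on the manifold.

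## 1 INTRODUCTION

Robust subspace recovery and dictionary learning lead to problems of the form

$$\min_{x\in\mathcal M}f(x),\tag{1}$$

with $f$ weakly convex and $\mathcal M$ a compact embedded manifold. With finite variance, stochastic subgradient methods need $O(\varepsilon^{-4})$ calls (Davis & Drusvyatskiy, 2019; Li et al., 2021). With only a $p$-th moment, Anonymous (2026, Theorem 5.2) proves that RSSG satisfies

$$\frac1T\sum_{t=1}^T\Theta(x_t)^2\le\varepsilon^2\tag{2}$$

with high probability once $T=\widetilde O(\varepsilon^{-2q})$. Here $\Theta$ is the proximal residual and $q=p/(p-1)\ge2$. The natural target for improvement is the smooth Euclidean exponent $(3p-2)/(p-1)=q+2$. However, its lower bound lets the dimension grow with $1/\varepsilon$, while the manifold in (1) is fixed. How far below $q+2$ can one go?

A local method pays $\varepsilon^{-q}$ samples for each of $\varepsilon^{-2}$ descent steps. We reduce this product in two ways.

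First, integrated subgradients give function differences. Sharing the integrals along a tree of nets makes a coarse global search affordable, and that search limits the descent that remains.

Second, let $\Phi_k$ be the proximal envelopes of some candidate objectives. At a minimizer $x$ of $\sum_kw_k\Phi_k$, their proximal directions $a_k(x)$ satisfy

$$\sum_kw_k\langle v,a_k(x)\rangle=0\qquad\text{for all }v\in\mathrm T_x\mathcal M.\tag{3}$$

For a correct candidate and a true subgradient $v$, the inner product is at least of order $\Theta(x)^2$. Multiplicative updates therefore increase that candidate's weight at nonstationary points without increasing the expected total weight.

Table 1: High-probability oracle exponents, omitting logarithms. "Average" means (2) over all queried points. "Output" means $\Theta(\bar x)\le\varepsilon$ at one returned point.

| Method | Objectives | Criterion | Exponent of $1/\varepsilon$ |
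|---|---|---|---|
| RSSG (Anonymous, 2026) | all | average | $2q$ |
| Search, then clipping | all | average | $q+2-\frac{2q}{\max\{m,q\}+q+2}$ |
| GeoFlood, $m\ge q$ | all | output | $q+2-\frac{4(q+2)}{m+3q+4}$ |
| GeoTrap | all | output | $\max\{q,\frac{m+q-1}2\}$ |
| GeoMix | definable | average | $q+o(1)$ |
| Lower bound | linear | either | $q$ |

We make three contributions.

- We lower the exponent below $q+2$ for every $(m,p)$, both for (2) and for a single output. At $p=2$ this improves the classical $\varepsilon^{-4}$ order.
- We attain the optimal exponent $q$ for definable objectives in every dimension. These include the linear and empirical subspace-recovery objectives of Anonymous (2026).
- On spheres, we show that some restriction on the objective is needed for exponent $q$ exactly when $m>q+1$. We also determine the optimal exponent for all $(m,p)$ among methods with polylogarithmically many rounds.

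## 2 RELATED WORK

**Weakly convex optimization under heavy tails.** Zhu et al. (2026) obtain exponent $2q$ in Euclidean space, and Tyurin et al. (2026) report further Euclidean bounds. We keep the assumptions and residual of Anonymous (2026) but change the method. Fatkhullin et al. (2026) show that plain Euclidean SGD cannot beat $2q$ with deterministic nonincreasing stepsizes. The lower bounds $\varepsilon^{-(q+2)}$ (Zhang et al., 2020) and $\varepsilon^{-4}$ (Li & Pan, 2026) use growing dimension.

**Stationary points in fixed dimension.** Vavasis (1993) precedes descent by grid search, and Aldous (1983) precedes discrete local search by random sampling. GeoFlood combines these ideas. GeoTrap adapts the trapping invariant of Bubeck & Mikulincer (2020) and Hollender & Zampetakis (2023). Liu & Wu (2026) trap weakly convex functions using $\widetilde O(\varepsilon^{-(m-1)})$ exact values, and Zhou et al. (2026) trap smooth functions using exact gradients. We observe only noisy subgradients. Hall & Yatchew (2007) showed that derivative data can reduce the effective dimension of function estimation.

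**Aggregation and lower bounds.** GeoMix combines exponential weights with a truncation in the style of Catoni (2012). Choosing a query that neutralizes the weighted bets is the principle of defensive forecasting (Vovk et al., 2005). Our lower bounds use the Bernoulli masking of Arjevani et al. (2023), the regularization of Lasry & Lions (1986), and a hidden path as in the exact-oracle round bounds of Zhou et al. (2025).

## 3 PROBLEM SETTING AND GEOMETRIC PRELIMINARIES

Let $\mathcal M\subset\mathbb R^d$ be a compact $C^2$ submanifold without boundary, of dimension $m\ge1$ and diameter $D$. Let $P_x$ project onto $\mathrm T_x\mathcal M$, and put $\partial_{\mathcal M}f(x)=P_x\partial f(x)$. Balls $B(x,r)$ are closed Euclidean balls intersected with $\mathcal M$. An $s$-net is a maximal $s$-separated subset.

**Assumption 3.1.** The function $f+\frac\rho2\|\cdot\|^2$ is finite and convex on $\mathbb R^d$. Subgradients of $f$ at points of $\mathcal M$ have norm at most $G$, where $G>0$.

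**Assumption 3.2.** A query at $x_t$ returns $\widetilde v_t\in\mathrm T_{x_t}\mathcal M$. Conditionally on the past, $\mathbb E_t\widetilde v_t=v_t\in\partial_{\mathcal M}f(x_t)$ and $\mathbb E_t\|\widetilde v_t-v_t\|^p\le\sigma^p$.

Set $\rho_{\mathcal M}=\rho+G/\operatorname{reach}(\mathcal M)$. We use the restricted weak convexity inequality (Li et al., 2021; Anonymous, 2026, Lemma 3.3):

$$f(y)\ge f(x)+\langle v,y-x\rangle-\tfrac{\rho_{\mathcal M}}2\|y-x\|^2,\qquad x,y\in\mathcal M,\ v\in\partial_{\mathcal M}f(x).\tag{4}$$

In particular, $f$ is $(G+\rho_{\mathcal M}D/2)$-Lipschitz on $\mathcal M$.

Fix $\bar\rho>\rho_{\mathcal M}$, and put $\kappa=\bar\rho/(\bar\rho-\rho_{\mathcal M})$ and $S=G+\sigma$. Constants $c,C>0$ may depend on $\mathcal M,G,\rho,\bar\rho,\sigma,p$, all of which the methods may use. We take $\varepsilon$ sufficiently small. The notation $\widetilde O$ also hides powers of $\log(1/(\varepsilon\delta))$. A *round* is a list of queries chosen before any of their answers is seen.

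### 3.1 Proximal stationarity

Let $\Phi(x)=\min_{y\in\mathcal M}\{f(y)+\frac{\bar\rho}2\|y-x\|^2\}$. Select a minimizer $\widehat x$ measurably and put $\Theta(x)=\bar\rho\|x-\widehat x\|$. Fermat's rule gives $\operatorname{dist}(0,\partial_{\mathcal M}f(\widehat x))\le\Theta(x)$.

**Lemma 3.3 (Certificates).**

- (a) If $y$ locally minimizes $f+\lambda\|\cdot-x\|$ on $\mathcal M$, then $\Theta(x)\le2\kappa(\lambda+\bar\rho\|y-x\|)$.
- (b) If $f(x)\le\min_{B(x,h)}f+Lh^2$ with $L,h>0$, then $\Theta(x)\le\kappa(4L+\bar\rho)h$.
- (c) $\Theta(x)^2\le49\kappa^2\bar\rho\,(f(x)-\Phi(x))$.

### 3.2 Local geometry

We use three standard consequences of compactness.

1. An $s$-separated subset of $B(x,r)$ has at most $C(1+r/s)^m$ points.
2. Points $x,y$ in one component are joined by a piecewise $C^1$ curve of length at most $C\|x-y\|$.
3. The map $y\mapsto P_z(y-z)$ has a local inverse $\psi_z$ on a ball of uniform radius, with uniformly bounded first and second derivatives. For small $h$, the cell $V(z,h)=\psi_z(\{\|u\|\le h\})$ lies between $B(z,h)$ and $B(z,2h)$.

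If $\mathcal M$ is disconnected, the search methods run on one component. Lemma 3.3 still certifies the residual of the full problem.

## 4 SEARCH AND AGGREGATION METHODS UNDER HEAVY TAILS

The search methods use two subroutines, constructed in Appendix A. Each can be made to fail with probability at most $\delta\varepsilon^C$, so all calls in a run succeed together with probability $1-\delta/2$. A run is stopped if it exceeds its stated budget.

**Lemma 4.1 (Local minimization).** There is a constant $A$ such that, for small $h$, a routine $\mathrm{Local}(z,h)$ returns $y\in V(z,h)$ with $f(y)\le\min_{V(z,h)}f+Ah^2$. It uses $\widetilde O(h^{-q})$ calls and $O(\log(1/h))$ rounds.

**Lemma 4.2 (Shared value estimates).** Let $0<a\le r$, and let the points of a finite set $Y\subset B(x,r)$ arrive adaptively. All differences $f(y)-f(x)$ can be estimated on arrival to within $a$ using

$$\widetilde O\Big(\max_{a\le s\le r}\mathcal N(Y,s)\,(s/a)^q\Big)$$

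calls in total, where $\mathcal N(Y,s)$ is the covering number at radius $s$. One round suffices if $Y$ is known in advance.

**GeoFlood.** Put $\xi=c\varepsilon$, $h=\xi^{2(q+2)/(m+3q+4)}$ and $a=(A+1)h^2$. Fix an $h$-net $Z$ and a base point $o$, and normalize $f(o)=0$.

To *probe* $z\in Z$, compute $y_z=\mathrm{Local}(z,h)$ and an estimate $\widehat F(z)$ of $f(y_z)$ to within $h^2$. Both are stored.

A *descent step* at $x$ computes $y=\mathrm{Local}(x,\xi)$ and estimates $f(y)-f(x)$ to within $\xi^2$. It moves to $y$ if the estimate is at most $-2\xi^2$. Otherwise the whole method halts and returns $x$.

1. Probe $\lceil\sqrt{|Z|}\log(2/\delta)\rceil$ independent uniform points of $Z$. Let $z^0$ have the smallest estimate $b$.
2. From $y_{z^0}$, take $\lceil8a/\xi^2\rceil$ descent steps, reaching $x$.
3. Call a probed point *low* if $\widehat F(z)\le b-3a$. Start at the net point nearest $x$ and run breadth-first search, probing every net point within $4h$ of a low point already reached.
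4. Let $z^1$ minimize $\widehat F$ among the low points reached. Descend from $y_{z^1}$ until the method halts.

**GeoTrap.** Put $\xi=c\varepsilon/\log(1/\varepsilon)$, $r_j=2^{-j}D$ and $h_j=\sqrt{\xi r_j}$. Start with any $x_0$, $U_0=\mathcal M$ and $\lambda_0=0$, and set

$$\lambda_{j+1}=(1+18h_j/r_j)\lambda_j+6(A+2)\xi.$$

While $r_j\ge100\xi$, do the following with $r=r_j$ and $h=h_j$. Then return the last $x_j$.

1. Take an $r/16$-net $Z$ of $B(x_j,r)$ and the radius $R\in[r/4,3r/8]$ specified in Appendix C. Let $W$ consist of the $y\in\mathcal M$ with $|\|y-z\|-R|\le3h$ for some $z\in Z$.
2. Run $\mathrm{Local}(\cdot,h)$ on an $h$-net of $W$. For each output $y\in U_j$, estimate $f(y)+\lambda_j\|y-x_j\|-f(x_j)$ to within $h^2$.
3. If the smallest estimate is at most $-h^2$, let $x_{j+1}$ be the corresponding point. Otherwise keep $x_{j+1}=x_j$.
4. Put $U_{j+1}=U_j\cap B(z,R)$, where $z\in Z$ is nearest to $x_{j+1}$.

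**GeoMix.** Take finitely many continuous candidates $\phi_k$ on $\mathcal M$, with prior weights $\pi_k>0$ of sum at most one. Let $\Phi_k$ and $y_k(x)$ be the proximal envelope and a proximal point of $\phi_k$. Put $a_k(x)=\bar\rho(x-y_k(x))$ and $\chi(u)=\max\{-1,\min\{u,1\}\}$. Starting from $w_{k,1}=\pi_k$, make one query per iteration:

$$x_t\in\arg\min_{\mathcal M}\sum_kw_{k,t}\Phi_k,\qquad w_{k,t+1}=w_{k,t}\,e^{\chi(u_{k,t})-2b_{k,t}},$$

where $u_{k,t}=\eta\langle\widetilde v_t,a_k(x_t)\rangle$ and $b_{k,t}=(\eta S\|a_k(x_t)\|)^p$. All minimizers are selected measurably.

## 5 CONVERGENCE UNDER FINITE-MOMENT NOISE

Assumptions 3.1–3.2 hold throughout.

### 5.1 Every compact manifold

**Theorem 5.1 (Exponents below $q+2$).** Each statement holds with probability at least $1-\delta$.

- (a) If $m\ge q$, GeoFlood returns $\bar x$ with $\Theta(\bar x)\le\varepsilon$ after $\widetilde O(\varepsilon^{-(q+2)+4(q+2)/(m+3q+4)})$ calls.
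- (b) For any $m$, put $\nu=\max\{m,q\}+q$. Probing a whole net and then taking clipped subgradient steps gives (2), over all queried points, with $T=\widetilde O(\varepsilon^{-(q+2)+2q/(\nu+2)})$.

**Theorem 5.2 (Trapping in few rounds).** With probability at least $1-\delta$, GeoTrap returns $\bar x$ with $\Theta(\bar x)\le\varepsilon$. It uses $O(\log^2(1/\varepsilon))$ rounds and $\widetilde O(\varepsilon^{-\max\{q,(m+q-1)/2\}})$ calls.

Thus, on any fixed manifold, the exponent is $q$ once $p$ is close enough to one.

### 5.2 The optimal exponent in every dimension

**Theorem 5.3 (High-probability convergence of GeoMix).** Put $\xi=\varepsilon/(10\kappa)$ and

$$\eta=\min\Big\{\frac{\xi^{q-2}}{(6\kappa)^{q-1}S^q},\ \frac1{2G\bar\rho D}\Big\}.$$

Suppose some candidate satisfies $\sup_{\mathcal M}|\phi_k-f|\le\xi^2/(2\bar\rho)$, up to an additive constant. Let $K=\log(4/(\pi_k\delta^2))$. For each $T$, with probability at least $1-\delta$,

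$$\frac1T\sum_{t=1}^T\Theta(x_t)^2\le\frac34\varepsilon^2+\frac{49\kappa^2K}{\eta T}.\tag{5}$$

Hence $T=O(K\varepsilon^{-q})$ suffices for (2).

This corresponds to the rate $(K/T)^{2(p-1)/p}$, whose power of $T$ is twice that of RSSG. If $f$ belongs to a known family that is Lipschitz in $n$ bounded parameters, a grid gives $K=O(n\log(n/\varepsilon)+\log(1/\delta))$.

The family need not be known. Let $\mathcal F$ consist of the restrictions to $\mathcal M$ of all objectives satisfying Assumption 3.1, normalized by $f(o)=0$. Let $\mathcal F_{k,N}\subset\mathcal F$ contain those whose graph is the union of the images of $N$ maps $(0,1)^m\to\mathbb R^{d+1}$, each of $C^k$ norm at most $N$.

**Corollary 5.4 (Definable objectives).** There are candidates and a prior, depending only on $\mathcal M,G,\rho,\bar\rho,\varepsilon$, with the following property. For all $k,N\ge1$ and $f\in\mathcal F_{k,N}$, GeoMix satisfies (2) with probability $1-\delta$ whenever

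$$T\ge C_{k,N}\,\varepsilon^{-q}\big(\varepsilon^{-2m/k}+\log(1/\delta)\big).$$

In particular, $\varepsilon^{-q-o(1)}\log(2/\delta)$ calls suffice if the graph of $f|_{\mathcal M}$ is definable in an o-minimal expansion of the real field, or is a $C^\infty$ submanifold.

### 5.3 Lower bounds

**Theorem 5.5.** Let $\sigma>0$ and $\delta\le1/4$. Suppose a randomized method makes at most $Q$ calls and, on every admissible instance, returns $\bar x$ with $\Theta(\bar x)\le\varepsilon$ with probability $1-\delta$.

- (a) On every $\mathcal M$, $Q\ge c\varepsilon^{-q}\log(1/\delta)$. This holds already for linear objectives, and also for criterion (2).
- (b) On the unit sphere $\mathbb S^m$ with $m>q+1$,
$$Q\ge c\,\varepsilon^{-q-\frac{(m-q-1)^2}{2(m^2-1)}}.$$
- (c) On the same spheres, a method with $R\le c\varepsilon^{-1/2}$ rounds has $Q\ge cR^{-m}\varepsilon^{-(m+q-1)/2}$.

Part (a) matches the exponent of Corollary 5.4. Part (b) shows that its structural hypothesis cannot be dropped when $m>q+1$. Parts (a) and (c) show that GeoTrap is optimal on spheres, up to logarithms, among methods with polylogarithmically many rounds.

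## 6 CONCLUSION

On each compact manifold the heavy-tailed exponent is strictly below $q+2$. It equals $q$ for definable objectives, and for all objectives when $m\le q+1$.

These results concern oracle complexity. The search constants grow at least exponentially with $m$, and GeoMix globally minimizes a known mixture of very many envelopes. We claim no practical advantage over RSSG. The exact worst-case exponent for $m>q+1$ with unrestricted rounds remains open.

## A CERTIFICATES AND ESTIMATION LEMMAS

*Proof of Lemma 3.3.* (a) Fermat's rule gives $v\in\partial_{\mathcal M}f(y)$ with $\|v\|\le\lambda$. Put $r=\|\widehat x-x\|$ and $s=\|y-x\|$. Proximal minimality and (4) give

$$\tfrac{\bar\rho}2(r^2-s^2)\le f(y)-f(\widehat x)\le\lambda(r+s)+\tfrac{\rho_{\mathcal M}}2(r+s)^2.$$

Hence $(\bar\rho-\rho_{\mathcal M})r\le2\lambda+2\bar\rho s$.

(b) A minimizer of $f+2Lh\|\cdot-x\|$ over $B(x,h)$ lies within $h/2$ of $x$, so (a) applies.

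(c) If $\bar\rho h^2>f(x)-\Phi(x)$, then (b) applies with $L=3\bar\rho/2$ and gives $\Theta(x)\le7\kappa\bar\rho h$. Take the infimum over such $h$. □

**Clipped averages.** For $\xi\le1$, let $g_t$ be $\widetilde v_t$ clipped to norm $\xi^{1-q}$. Since $\mathbb E_t\|\widetilde v_t\|^p\le S^p$,

$$\|\mathbb E_tg_t-v_t\|\le S^p\xi,\qquad\mathbb E_t\|g_t\|^2\le S^p\xi^{2-q}.\tag{6}$$

For predictable unit vectors $e_t$ and $n\ge\xi^{-q}\ell$, Freedman's inequality gives $|n^{-1}\sum_t\langle g_t-v_t,e_t\rangle|\le C\xi$ with probability $1-2e^{-\ell}$. After rescaling $\xi$, one round of $\widetilde O(\xi^{-q})$ calls therefore provides either of the following.

- **(E1)** A vector within $\xi$ of $\partial_{\mathcal M}f(x)$. Query $x$ repeatedly and use convexity of the subdifferential.
- **(E2)** An estimate of $f(y)-f(x)$ to within $\xi\|y-x\|$. Join the points by $\gamma:[0,1]\to\mathcal M$ of constant speed at most $C\|y-x\|$. Draw independent uniform times $U_t$, query $\gamma(U_t)$, and average $\langle g_t,\gamma'(U_t)\rangle$.

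For (E2), inequality (4) gives $\langle v_t,\gamma'(U_t)\rangle=(f\circ\gamma)'(U_t)$ almost surely. Hoeffding's inequality controls the average of these bounded variables because $q\ge2$.

*Proof of Lemma 4.1.* Run the center-of-gravity method on $E=\{u\in\mathrm T_z\mathcal M:\|u\|\le h\}$. At the centroid $u_j$, apply (E1) at $\psi_z(u_j)$ with accuracy $h$. Multiply the result by $D\psi_z(u_j)^\top$ to get $\widehat g_j$. By (4),

$$f(\psi_z(u))\ge f(\psi_z(u_j))+\langle\widehat g_j,u-u_j\rangle-Ch^2,\qquad u\in E.$$

Discard the points where the inner product is nonnegative, stopping if none remain. Each cut keeps at most a fraction $1-1/e$ of the volume (Grünbaum, 1960).

Let $u^*$ minimize $f\circ\psi_z$ on $E$. After $O(\log(1/h))$ cuts, some point of $u^*+h(E-u^*)$ has been discarded. That point is $Ch^2$-optimal, so the centroid that discarded it is too. Select among the centroids using (E2) with accuracy $h$. □

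*Proof of Lemma 4.2.* Take $N_r=\{x\}$ and $s$-nets $N_s$ of $B(x,r)$ for $s=r/2,r/4,\dots$, ending at the first $s\le ca$. Link each point of $N_s$ to a point of $N_{2s}$ within $2s$. Attach $y$ to its nearest point in the finest net, which changes $f$ by at most $a/2$.

Sum estimated increments along the path to the root. Each edge is estimated only once, by (E2), to accuracy $a/(C\log(2r/a))$. An edge at level $s$ costs $\widetilde O(1+(s/a)^q)$ calls. The level-$s$ ancestor of $y$ lies within $2s$ of $y$, so at most $C\mathcal N(Y,s)$ such edges are used. Sum over the levels. □

## B PROOF OF THEOREM 5.1

Work on the event that all subroutines succeed.

**Part (a).** Each descent move has length at most $2\xi\le2h$ and lowers $f$ by at least $\xi^2$. If the method halts at $x$, then $f(x)\le\min_{B(x,\xi)}f+(A+3)\xi^2$. Lemma 3.3(b) then gives $\Theta(x)\le\varepsilon$. It remains to bound the cost.

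Let $F(z)=\min_{V(z,h)}f$. Every probe satisfies $|\widehat F(z)-F(z)|\le a$ and $f(y_z)\le F(z)+a$.

With probability $1-\delta/2$, step 1 samples one of the $\lceil\sqrt{|Z|}\rceil$ points with smallest $F$. All sampled points have $F\ge b-a$, while low points have $F\le b-2a$. Hence at most $\sqrt{|Z|}$ points are low. The search graph has bounded degree, so there are $n=\widetilde O(h^{-m/2})$ probes in total.

After step 2, $f(x)\le b-7a$. The starting net point in step 3 is therefore low. Let $Z'$ be the set of low points reached. Then

$$f(y_{z^1})\le\min_{Z'}F+3a\le f(x)+3a\le b-4a.$$

Consider an iterate of step 4 and its nearest net point $z$. We have $F(z)\le b-4a$, so $z$ is low if it is probed. The first such $z$ lies within $3h$ of $z^1$, and consecutive ones lie within $4h$ of each other. By induction they all belong to $Z'$. Every iterate thus has value at least $\min_{Z'}F$, and step 4 makes at most $3a/\xi^2$ moves.

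Descent costs $\widetilde O(h^2\xi^{-q-2})$ calls. Since $m\ge q$, Lemmas 4.1–4.2 bound the cost of probing by

$$\widetilde O\Big(nh^{-q}+h^{-2q}\max_s\min\{n,s^{-m}\}s^q\Big)=\widetilde O\big(h^{-(m+3q)/2}\big).$$

The choice of $h$ equates these two costs and gives the stated exponent.

**Part (b).** Put $\xi=c\varepsilon$ and $h=\xi^{q/(\nu+2)}$, so that $h^2\ge\xi$. Probing a whole $h$-net costs $\widetilde O(h^{-\nu})$ calls by Lemmas 4.1–4.2. It yields a point with $f-\min f\le Ch^2$.

From that point run $x_{t+1}=\psi_{x_t}(-\xi^qg_t)$, with $g_t$ as in (6). Each tangent step has length at most $\xi$. Using $\widehat x_t$ as a competitor gives $\Phi(x_{t+1})-\Phi(x_t)\le\xi^qX_t$, where

$$X_t=\bar\rho\langle g_t,\widehat x_t-x_t\rangle+C\xi^q\|g_t\|^2.$$

Put $\Gamma_t=f(x_t)-\Phi(x_t)$. Inequality (4) and the definition of $\widehat x_t$ give $\langle v_t,x_t-\widehat x_t\rangle\ge\Gamma_t$. Lemma 3.3(c) gives $\|x_t-\widehat x_t\|^2\le C\Gamma_t$. By (6) and Young's inequality,

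$$\mathbb E_tX_t\le-c\Gamma_t+C\xi^2,\qquad|X_t|\le C\xi^{1-q},\qquad\mathbb E_tX_t^2\le C\xi^{2-q}(\Gamma_t+\xi^2).$$

For $\theta=c\xi^{q-1}$ we have $\mathbb E_te^{\theta X_t}\le\exp(\theta\mathbb E_tX_t+\theta^2\mathbb E_tX_t^2)$. Markov's inequality and telescoping give, with probability $1-\delta/2$,

$$\sum_t\Theta(x_t)^2\le C\sum_t\Gamma_t\le C\big(h^2\xi^{-q}+T\xi^2+\xi^{1-q}\log(2/\delta)\big).$$

If $\mathcal M$ is disconnected, take $\min f$, $\Phi$ and $\widehat x_t$ on the chosen component. The proof of Lemma 3.3(b)–(c), with balls in that component, still bounds the full residual by $C\Gamma_t^{1/2}$.

Each probing query contributes at most $(\bar\rho D)^2$ to the sum in (2). Since $h^{-\nu}=h^2\xi^{-q}$, a horizon $T=\widetilde O(h^2\xi^{-q-2})$ suffices. □

## C PROOF OF THEOREM 5.2

Put $E_j(y)=f(y)+\lambda_j\|y-x_j\|$. We show by induction that $x_j\in U_j\subset B(x_j,r_j)$ and

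$$E_j(y)>f(x_j)\quad\text{whenever }y\in\mathcal M\setminus U_j,\ \operatorname{dist}(y,U_j)\le3h_j.\tag{7}$$

Both claims are trivial for $j=0$. The inclusions persist because $r/16\le R$ and $R+r/16\le r/2$.

The selection rule gives $E_j(x_{j+1})\le f(x_j)$. It also gives $E_j(x_{j+1})\le E_j(y')+2h^2$ for each output $y'\in U_j$. By (7), the latter holds for all outputs within $3h$ of $U_j$.

Let $y$ be as in (7) for index $j+1$. If $y\notin U_j$, then $E_j(y)>E_j(x_{j+1})$, and the triangle inequality gives the claim.

Otherwise $y\in U_j\cap W$. Some output $y'$ then has $\|y'-y\|\le3h$ and $f(y')\le f(y)+Ah^2$. Consequently

$$f(y)+\lambda_j\|y-x_{j+1}\|\ge f(x_{j+1})-(A+2)h^2-3\lambda_jh.$$

Here $\|y-x_{j+1}\|\ge3r/16>r/6$, so replacing $\lambda_j$ by $\lambda_{j+1}$ proves (7).

At termination, (7) shows that a minimizer of $E_j$ on the compact set $U_j$ is a local minimizer on $\mathcal M$. Since $\sum_ih_i/r_i\le1$ over the executed stages, $\lambda_j\le C\xi\log(1/\xi)$. Lemma 3.3(a) gives $\Theta(x_j)\le\varepsilon$.

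**Choice of $R$ and cost.** Since $h\le r/10$, all outputs lie in $B(x_j,2r)$. For each $s=2^ih\le2r$, fix an $s$-net of that ball. Let $n_s(R)$ count its points $y$ with $|\|y-z\|-R|\le6s$ for some $z\in Z$.

For uniform $R$, each point is counted with probability at most $Cs/r$. Thus $\mathbb En_s(R)\le C(r/s)^{m-1}$. Choose $R$ with

$$\sum_sn_s(R)(s/r)^{m-1}\le C\log(1/\xi).$$

This choice needs no queries. The counted points cover the $2h$-neighborhood of $W$ at radius $s$. Hence the output set $Y$ has $\widetilde O((r/h)^{m-1})$ points, and $\mathcal N(Y,s)=\widetilde O((r/s)^{m-1})$ for $s\ge h$. By Lemmas 4.1–4.2, the stage costs

$$\widetilde O\Big(\max_{h\le s\le2r}(r/s)^{m-1}(s/h^2)^q\Big)=\widetilde O\big(\xi^{-q}(r/\xi)^{(m-1-q)_+/2}\big)$$

calls in $O(\log(1/\xi))$ rounds. There are $O(\log(1/\xi))$ stages. □

## D PROOFS OF THE AGGREGATION BOUNDS

*Proof of Theorem 5.3.* The function

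$$x\mapsto\sum_kw_{k,t}\big\{\phi_k(y_k(x_t))+\tfrac{\bar\rho}2\|y_k(x_t)-x\|^2\big\}$$

majorizes $\sum_kw_{k,t}\Phi_k$ and agrees with it at $x_t$. It is therefore minimized on $\mathcal M$ at $x_t$, which proves (3).

Put $\bar u_{k,t}=\mathbb E_tu_{k,t}$. Then $\sum_kw_{k,t}\bar u_{k,t}=0$, $|\bar u_{k,t}|\le1/2$ and $\mathbb E_t|u_{k,t}|^p\le b_{k,t}$. Checking $|u|\le1$ and $|u|>1$ separately gives $e^{\pm\chi(u)}\le1\pm u+|u|^p$. Omitting indices,

$$\mathbb E_te^{\chi(u)-2b}\le(1+\bar u+b)e^{-2b}\le1+\bar u,\qquad\mathbb E_te^{\bar u-b-\chi(u)}\le1.$$

So $\sum_kw_{k,t}$ is a nonnegative supermartingale. For the candidate $k$ in the statement, so is $\exp\sum_{s\le t}(\bar u_{k,s}-b_{k,s}-\chi(u_{k,s}))$. With probability $1-\delta$, both are at most $2/\delta$ after $T$ steps. Taking logarithms and adding gives

$$\sum_{t\le T}(\bar u_{k,t}-3b_{k,t})\le K.\tag{8}$$

Let $y=y_k(x_t)$ and $a=a_k(x_t)$. The approximation hypothesis gives

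$$f(y)+\tfrac{\bar\rho}2\|y-x_t\|^2\le\Phi(x_t)+\xi^2/\bar\rho.$$

By (4) and Lemma 3.3(c),

$$\frac{\bar u_{k,t}}\eta=\langle v_t,a\rangle\ge\frac{\Theta(x_t)^2}{49\kappa^2}+\frac{\|a\|^2}{2\kappa}-\xi^2.$$

The choice of $\eta$ gives

$$\frac{3b_{k,t}}\eta\le\frac{\xi^{2-p}\|a\|^p}{2\kappa}\le\frac{\|a\|^2+\xi^2}{2\kappa}.$$

Insert both bounds in (8). The terms in $\|a\|^2$ cancel, and $49\kappa^2\cdot\frac32\xi^2\le\frac34\varepsilon^2$. This proves (5). □

*Proof of Corollary 5.4.* A bounded subset of $C^k((0,1)^m)$ has uniform-norm entropy $O(\zeta^{-m/k})$ at scale $\zeta$ (Kolmogorov & Tikhomirov, 1959). If two members of $\mathcal F_{k,N}$ have parametrizations within $\zeta$, their graphs are within Hausdorff distance $\zeta$. Their common Lipschitz bound then makes them uniformly $C\zeta$-close. Hence $\mathcal F_{k,N}$ has a $\zeta$-cover of logarithmic size at most $C_{k,N}\zeta^{-m/k}$.

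Take $\zeta=\xi^2/(4\bar\rho)$. Spread mass $2^{-k-N}$ uniformly over this cover for each nonempty class. By Arzelà–Ascoli, $\mathcal F$ has a finite $\zeta$-cover. Move each atom to a nearest element of it. Every $f\in\mathcal F_{k,N}$ is now within $2\zeta$ of a candidate whose weight $\pi$ satisfies $\log(1/\pi)\le C_{k,N}\varepsilon^{-2m/k}$. Apply Theorem 5.3.

For every $k$, a bounded definable set of dimension $m$ is a finite union of images of $(0,1)^m$ under maps of bounded $C^k$ norm (Pila & Wilkie, 2006, Theorem 2.3). Compact $C^\infty$ submanifolds have the same property. In either case, for every $k$ there is an $N$ with $f\in\mathcal F_{k,N}$. □

## E PROOF OF THEOREM 5.5

For a Bernoulli variable $\beta$ of mean $\pi$, we use

$$\|\beta/\pi-1\|_{L^p}\le2\pi^{-1/q}.\tag{9}$$

### E.1 Linear objectives

The triples $(x,a_1,a_2)$ with both $a_i$ normal at $x$ form a $C^1$ manifold of dimension $2d-m<2d$. Some pair $(a_1,a_2)$ is therefore never jointly normal. Rescale it so that $\max_i\|P_xa_i\|\ge5$ for all $x$, and put $f_i=\varepsilon\langle a_i,\cdot\rangle$.

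If $\Theta(x)\le2\varepsilon$ for $f_i$, then $\|P_{\widehat x}a_i\|\le2$. Uniform continuity gives $\|P_xa_i\|<5$ for small $\varepsilon$. The two sets $\{\Theta\le2\varepsilon\}$ are thus disjoint. No output succeeds for both objectives. Neither does any trajectory, since (2) puts three quarters of its points in the relevant set.

Let the oracle return $(\beta/\pi)\varepsilon P_xa_i$ with $\pi=C\varepsilon^q$. It is admissible by (9). With probability $(1-\pi)^Q$, all coins are zero and the two instances give identical answers. Hence $\delta\ge\frac12(1-\pi)^Q$, which proves (a).

### E.2 A hidden path of varying width

Put $k=m-1>q$, $\eta=C\varepsilon$ and $h=\sqrt\eta$. Take $b\ge h$ and an integer $n\ge2$ with $nb(1+\log(b/h))$ sufficiently small.

Let $Y_0=0$, and let $Y_1,\dots,Y_n$ be independent and uniform in the ball of radius $1/(400n)$ in $\mathbb R^k$. Interpolate $y(i/n)=Y_i$ linearly and extend $y$ constantly outside $[0,1]$. Then $y$ is $1/200$-Lipschitz. Put $\gamma(s)=(s,y(s))$.

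On $I_i=((i-1)/n,i/n]$, let $w=h$ on the first half. On the second half, let $\log w$ increase linearly to $\log b$. Set $w(0)=\infty$. Then

$$w(s)\le2w(t)\qquad\text{for }0<t\le s\le\min\{1,t+3b\}.\tag{10}$$

Let $H(z)=\|z\|^2/2$ for $\|z\|\le\eta$, and $H(z)=\eta\|z\|-\eta^2/2$ otherwise. With $z=x-\gamma(s)$, define

$$\varphi_s(x)=-\frac{\eta s}2+H(z)+\frac{\eta\|z\|^2}{w(s)^2},\qquad u_i=\min_{0\le s\le i/n}\varphi_s,$$

$$F_i(x)=\max_{x'}\{u_i(x')-3\|x'-x\|^2\}.$$

The minimum is attained because $w^{-2}$ is lower semicontinuous. Call its minimizers *active*. Each $-u_i$ is $3$-weakly convex. By Danskin's formula, the superdifferential $\partial u_i$ is the convex hull of the active gradients. The jumps of $w$ add no gradients, since a right-limit function majorizes $\varphi_s$ and shares its gradient wherever they touch.

By the standard properties of Moreau envelopes, the maximizer $x^i$ defining $F_i(x)$ is unique, $\nabla F_i$ is $6$-Lipschitz, and

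$$\nabla F_i(x)=6(x^i-x)\in\partial u_i(x^i).$$

For an active $s>0$, comparison with $\varphi_0=H$ gives

$$\|z\|\le2w(s),\qquad\|\nabla\varphi_s\|\le5\eta/w(s)\le5h.\tag{11}$$

Consequently $\|x^i-x\|\le h$, and $F_i(x)=\eta\|x\|+\text{const}$ for $\|x\|\ge3/2$.

**Lemma E.1.** If $\|x-\gamma(1)\|>2h$, then $\|\nabla F_n(x)\|\ge c\eta$.

*Proof.* Write $x^n=(t,y(t)+v)$. This point is farther than $2\eta$ from $\gamma(1)$. Each active gradient equals $\omega z$, where $\omega\ge\min\{1,\eta/\|z\|\}$ and $z=(t-s,\ v+y(t)-y(s))$. It suffices to find $e$ with $\|e\|\le2$ and $\langle e,z\rangle\ge c\max\{\|z\|,\eta\}$ for all active $s$. There are four cases.

1. If $\|v\|\le\eta/32$ and $t\ge1+\eta$, take $e=(1,0)$.
2. If $\|v\|\le\eta/32$ and $t\le1-\eta$, every active $s$ is at least $t+\eta/32$. This is clear for $t\le-\eta/32$. Otherwise it follows from $-\eta s/2\le\varphi_s\le\varphi_{t+\eta/16}\le-\eta t/2-\eta^2/64$. Take $e=(-1,0)$.
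3. If $\|v\|>\eta/32$ and $t\le0$, take $e=(-1,v/\|v\|)$.
4. Suppose $\|v\|>\eta/32$ and $t>0$. If an active $s$ exceeds $t+2\|v\|$, then (10)–(11) show that the last term of $\varphi_s$ is at least that of $\varphi_t$. Thus $\varphi_s\le\varphi_t$ forces $(s-t)/2\le\|v\|+\eta/2$. All active $s$ therefore satisfy $s-t\le34\|v\|$. Take $e=(1/100,v/\|v\|)$, for which
$$\langle e,z\rangle\ge\|v\|+\frac{t-s}{100}-\frac{|t-s|}{200}\ge c(\|v\|+|t-s|).\qquad\square$$

**Lemma E.2.** Let $\Delta_i=\nabla F_i-\nabla F_{i-1}$, which depends only on $Y_{\le i}$. For each fixed $x$, all but two indices, determined by $x$, have $\Delta_i(x)=0$. Moreover,

$$\mathbb E[\|\Delta_i(x)\|^q\mid Y_{<i-1}]\le C\eta^qn^kb^{k-q}\qquad(i\ge2).\tag{12}$$

If $b=h^{1-q/k}$ and $n^kb^{k-q}\le1$, then also

$$\mathbb E[\|\Delta_i(x)\|^q\mid Y_{<i}]\le C\eta^q.\tag{13}$$

*Proof.* Put $\Gamma=(u_{i-1}-u_i)(x^{i-1})\ge0$. The maximand defining $F_{i-1}$ is $3$-strongly concave, so $\|\Delta_i(x)\|^2\le24\Gamma$. If $\Delta_i(x)\ne0$, some $s\in I_i$ is therefore active for $u_i$ at $x^{i-1}$. By (11), $\|x-\gamma(s)\|\le3w(s)\le3b$. This proves the first claim.

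Write $x=(t,\bar y)$ and $s_0=(i-1)/n$. Let $\bar t$ be the point of $\overline{I_i}$ nearest $t$. Call $x$ *early* if $t\le s_0+1/(4n)$, and *late* otherwise.

For early $x$ we have $w(s)=h$, and we put $\bar w=h$. For late $x$, put $\bar w=w(\bar t)$. In that case $s$, and every positive index contributing to $\nabla F_i(x)$ or $\nabla F_{i-1}(x)$, lies in $I_i$ within $3b$ of $\bar t$. Its width is within a factor two of $\bar w$ by (10). In both cases,

$$\|\Delta_i(x)\|\le C(\eta/\bar w)\,\mathbf 1\{\|\bar y-y(\bar t)\|\le8\bar w\}.$$

Given $Y_{<i-1}$, with $i\ge2$, the vector $y(\bar t)$ has density at most $Cn^k$. This proves (12). For late $x$ the density bound also holds given $Y_{<i}$, which proves (13) in that case.

For early $x$, the point $x^{i-1}$ and the distance $r=\|x^{i-1}-\gamma(s_0)\|$ are determined by $Y_{<i}$. Put $z=x^{i-1}-\gamma(s)$. Using $u_{i-1}\le\varphi_{s_0}$, $w(s_0)\ge b$ and $s-s_0\le r+\|z\|$, we get

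$$\Gamma+\|z\|^2\le\tfrac32\eta r+\tfrac12\eta^2+\eta r^2/b^2.$$

Together with (11), this bounds $\|\Delta_i(x)\|$ and $\|z\|$ by $C\zeta$, where

$$\zeta=\min\{h,\ \eta+\sqrt{\eta r}+hr/b\}.$$

When $r/\zeta$ is large, the condition $\|z\|\le C\zeta$ confines $Y_i$ to a ball of radius $C\zeta/(nr)$ determined by $Y_{<i}$. The expectation in (13) is thus at most $C\zeta^q\min\{1,(\zeta/r)^k\}$.

For $r\le\eta$ this is at most $C\eta^q$. For $r>\eta$, the bound $\zeta\le2\sqrt{\eta r}+h\min\{1,r/b\}$ gives

$$\zeta^{q+k}r^{-k}\le C\big(\eta^q(\eta/r)^{(k-q)/2}+h^{q+k}b^{-k}\big)\le C\eta^q.\qquad\square$$

### E.3 The instance on the sphere

Identify the northern hemisphere with $\{\|x\|\le\pi/2\}$ by the exponential map. Subtract a constant from $F_i$ so that it equals $\eta(\|x\|-\pi/2)$ near the equator. Extend it to an odd function $\widetilde f_i$ on $\mathbb S^m$. These functions are uniformly $C^{1,1}$.

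Take a smooth cutoff $\omega$ supported in $[1/2,2]$ and equal to one near $1$. Define

$$f(X)=\theta\big[\omega(\|X\|)\widetilde f_n(X/\|X\|)+L\|X\|^2\big].$$

For a large constant $L$ and a small constant $\theta$, this function is convex and satisfies Assumption 3.1. Choose the constant in $\eta=C\varepsilon$ large. By Lemma E.1, a successful output must then lie within $Ch$ of $\pm\exp\gamma(1)$.

Put $D_i=\theta\operatorname{grad}(\widetilde f_i-\widetilde f_{i-1})$ and $\pi_i=(4\|D_i\|/\sigma)^q\le1$. At each query, draw independent coins $\beta_i$ of means $\pi_i$ from fresh uniform variables, and return

$$\theta\operatorname{grad}\widetilde f_0+\sum_{i:\,D_i\ne0}\beta_iD_i/\pi_i.$$

This oracle is unbiased. The sum has at most two terms, so (9) gives Assumption 3.2.

### E.4 Limiting the progress of a method

Fix the method's internal randomness. Define a *censored* run with a level that starts at zero. At level $j$, answers include only the terms $i\le j+1$. The level increases by one after a round in which $\beta_{j+1}=1$ occurs. Using the same uniform variables, the true and censored runs agree unless a coin with $i\ge j+2$ equals one at some level $j$.

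Define also the *$j$-capped* run, which follows the censored rules but always omits terms $i>j$ and never leaves level $j$. Its queries are independent of $Y_{>j}$ and of the uniform variables with index above $j$. They include all level-$j$ queries of the censored run. By (12) and a union bound,

$$\Pr(\text{true and censored runs differ})\le CQ\eta^qn^{k+1}b^{k-q}.\tag{14}$$

If the censored run never reaches level $n$, its output is that of the $(n-1)$-capped run. That output is independent of $Y_n$, so it succeeds with probability at most $C(nh)^k\le1/10$.

*Part (c).* Take $b=h$ and $n=R+1$. Level $n$ cannot be reached in $R$ rounds. If $Q\le cR^{-m}\varepsilon^{-(m+q-1)/2}$, then (14) is at most $1/10$. The success probability is at most $1/5$.

*Part (b).* Treat each query as a round. Take $b=h^{1-q/k}$ and $n=\lfloor b^{-(k-q)/(k+2)}\rfloor$. The conditions on $n$ and $b$ hold for small $\varepsilon$. Let $T_0=\lfloor c\eta^{-q}\rfloor$, and suppose $Q\le nT_0/2$. For small $c$, (14) is at most $1/10$.

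Apply (13) to the $j$-capped run. It shows that level $j$ is left within its first $T_0$ queries with probability at most $1/10$. Reaching level $n$ requires this to happen at $n/2$ or more levels, which has probability at most $1/5$ by Markov's inequality. The success probability is therefore at most $2/5$. Finally,

$$nT_0\asymp\varepsilon^{-q-\frac{(k-q)^2}{2k(k+2)}},\qquad k(k+2)=m^2-1.$$

In both parts, averaging over the internal randomness and then fixing a realization of $Y$ gives an instance on which the success probability is below $3/4$. □
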